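\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cadlag}{c\`adl\`ag }

\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem*{defin}{Definition}
\newtheorem{rem}[ex]{Remark}
\theoremstyle{plain}
\newtheorem{tw}[ex]{Theorem}
\newtheorem{lm}[ex]{Lemma}
\newtheorem{stw}[ex]{Proposition}
\numberwithin{equation}{section}

\title{Systems of BSDEs with non-monotone oblique reflection and related equations in an orthant}
\author{Claude}
\date{Autonomous unpublished manuscript}

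\begin{document}
\maketitle

\begin{abstract}
We prove an existence theorem for systems of backward stochastic differential equations with an upper barrier and oblique reflection driven by a continuous function $H$ which need not be increasing. The filtration is arbitrary, the data are integrable, and the generator is continuous, has linear growth and does not depend on the martingale part. Besides a Mokobodzki-type condition we impose a geometric condition on $H$. It holds, for instance, for all decreasing functions. In the same setting we show that the equation in an orthant with a moving barrier of class D and a constant reflection matrix $R$ is solvable whenever $R$ is completely-$\mathcal S$. This condition is also necessary if the reflecting process is required to be continuous for continuous data.
\end{abstract}

\section{Introduction and notation}\label{sec1}

This paper is about the existence of solutions of obliquely reflected backward stochastic differential equations (BSDEs) for which neither a comparison principle nor a contraction argument is available. We work with integrable data and with an arbitrary filtration $\Fb=\{\F_t,\,t\in[0,T]\}$ satisfying the usual conditions. All solutions are adapted to $\Fb$.

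The data are a terminal value $\xi$, a generator $f$, a finite variation process $V$, an upper barrier $U$ and a function $H$, all with values in $\R^d$. One looks for a process $Y$, a martingale $M$ and predictable increasing processes $K,A$ such that, for $j=1,\dots,d$ and $t\in[0,T]$,
\begin{equation}\label{eq.1.1}
\begin{cases}
Y^j_t=\xi^j+\int_t^T f^j(r,Y_r)\,dr+\int_t^T d(V^j+K^j-A^j-M^j)_r,\smallskip\\
H^j_t(Y_t)\le Y^j_t\le U^j_t,\smallskip\\
\int_0^T(Y^j_{r-}-H^j_{r-}(Y_{r-}))\,dK^j_r=\int_0^T(U^j_{r-}-Y^j_{r-})\,dA^j_r=0.
\end{cases}
\end{equation}

In the optimal switching problem $Y^j$ is the value of a plant working in mode $j$, and $H^j_t(y)=\max_{k\ne j}(y^k-c^{j,k}(t))$ is what its owner gets by leaving this mode. This function is increasing in $y$. Monotonicity can be lost once the charge for leaving depends on the values themselves, for example when the owner must pay a compensation which grows with the value of another mode. It is also absent from the basic linear model of oblique reflection,
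\begin{equation}\label{eq.1.2}
\begin{cases}
Y_t=\xi+\int_t^T f(r,Y_r)\,dr+\int_t^T d(V+RK-M)_r,\smallskip\\
Y^j_t\ge L^j_t,\qquad \int_0^T(Y^j_{r-}-L^j_{r-})\,dK^j_r=0,\qquad j=1,\dots,d,
\end{cases}
\end{equation}
in which $R$ is a $d\times d$ matrix and $L$ is a given barrier. If $R$ is invertible and has unit diagonal, then $R^{-1}Y$ solves a system of the form \eqref{eq.1.1} with no upper barrier and with $H_t(y)=(I-R)y+L_t$. This $H$ is increasing only when no off-diagonal entry of $R$ is positive.

Systems with increasing $H$ were solved for the Brownian filtration by Hu and Tang \cite{HT}, Hamad\`ene and Zhang \cite{HZ} and, with an upper barrier, by Tang, Zhong and Koo \cite{TZK}. Klimsiak \cite{K} treated general filtrations, $L^1$-data and general increasing continuous $H$. Topolewski \cite{T}, whose paper is our starting point, added the upper barrier. The existence proofs in these papers are based on monotone approximation. Less is known without monotonicity. Normal reflection in a convex set was studied by Gegout-Petit and Pardoux \cite{GP}. Ramasubramanian \cite{R} solved \eqref{eq.1.2} for the Brownian filtration by a contraction argument. For a constant matrix with unit diagonal, his assumption is that the matrix of absolute values of the entries of $I-R$ has spectral radius less than one; see Nie and Rutkowski \cite{NR} for related equations arising in stopping games. Chassagneux and Richou \cite{CR} allow general directions of reflection in a fixed convex domain, again for the Brownian filtration. They assume either a Markovian structure, or smoothness of the domain and of the directions together with a restriction on $\xi$. For further results in this direction see \cite{BCR,DFH,GRR}.

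For forward equations in an orthant the right condition has long been known. A matrix $R$ is called \emph{completely-$\mathcal S$} if for each of its principal submatrices $R_{JJ}$ there is a vector $\kappa\ge0$ such that all coordinates of $R_{JJ}\kappa$ are positive. This condition characterizes the solvability of the deterministic Skorokhod problem (Bernard and El Kharroubi \cite{BE}) and the existence, in the weak sense, of semimartingale reflecting Brownian motion (Reiman and Williams \cite{RW}, Taylor and Williams \cite{TW}).

We prove two existence results. In both, $f$ is continuous and of linear growth in $y$. Theorem \ref{tw.4} says that \eqref{eq.1.1} has a solution if $H$ is continuous, satisfies a Mokobodzki-type condition and has a geometric property which we call (S). This property holds for every decreasing $H$, for the switching obstacles without free loops considered in \cite{HZ,T} with their monotonicity assumption removed, and for convex $H$ satisfying a completely-$\mathcal S$ condition. Example \ref{ex.4} shows that continuity and the Mokobodzki condition alone are not enough. Theorem \ref{tw.5} is the backward counterpart of the results of \cite{BE,RW,TW}. It says that \eqref{eq.1.2} is solvable for all filtrations, integrable data and \cadlag barriers of class D, with $K$ continuous whenever $L$ and $V$ are continuous, if and only if $R$ is completely-$\mathcal S$. As far as we know, both results are new even for the Brownian filtration and $f$ independent of $y$. Uniqueness fails in this generality (Remark \ref{rem.5}). Theorem \ref{tw.4} does not contain the existence theorems of \cite{K,T}, which need neither (S) nor linear growth.

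The main difficulty is compactness. A bounded sequence of approximate solutions need not have a subsequence converging in probability, and a limit in law need not be adapted to $\Fb$. We do not start from a fixed sequence. We use instead the fact that two approximate solutions can be pasted at a given time and then continued backwards, and we show that this allows one to choose a sequence converging on a dense set of times. The idea of intersecting decreasing families of sets of continuation values goes back to the work of Mertens and Parthasarathy \cite{MP} on stochastic games in discrete time. A second difficulty is that such convergence does not preserve the minimality condition. Property (S) supplies convex test functions which turn it into uniform convergence. Test functions and convex sets with sign conditions on the faces are familiar from the forward theory, see \cite{DI,RW}.

Section \ref{sec2} contains the selection principle. In Section \ref{sec3} we prove a general existence theorem for equations with finitely many constant directions of reflection. It is applied to \eqref{eq.1.1} in Section \ref{sec4} and to \eqref{eq.1.2} in Section \ref{sec5}.

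\medskip
{\bf Notation.} For vectors, $|y|=\sum_j|y^j|$, $\ip{\cdot}{\cdot}$ is the scalar product, $\{e_j\}$ is the standard basis, and inequalities are understood coordinatewise. The words increasing and decreasing are used in the weak sense. Martingales are c\`adl\`ag, $\int_t^T$ means the integral over $(t,T]$, and $|V|_t$ is the variation of $V$ on $[0,t]$. By $\mathcal V^1_0$ we denote the set of adapted \cadlag processes $V$ with $V_0=0$ and $E|V|_T<\infty$. By $\mathcal Q$ we denote the set of processes $X=C+N$ with $C\in\mathcal V^1_0$ and $N$ a martingale. Equivalently, the coordinates of $X$ are differences of \cadlag supermartingales of class D. Spaces of continuous functions carry the topology of locally uniform convergence. We use freely the general theory of processes as presented in \cite{DM}.

\section{A selection principle}\label{sec2}

We first recall two known compactness results. Part (i) is the lemma on random subsequences from \cite{KS}, and part (ii) follows from \cite[Proposition 3.4]{CS}.

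\begin{lm}\label{lm.known}
\begin{enumerate}[\rm(i)]
\item If $\eta^k$ are $\G$-measurable random vectors with $\sup_k|\eta^k|<\infty$ a.s., then there are $\G$-measurable random integers $1\le k_1<k_2<\dots$ such that $\eta^{k_l}$ converges a.s.
\item If $K^k$ are $\R^m$-valued predictable increasing processes with $K^k_0=0$ and $\sup_kE|K^k_T|<\infty$, then there are $\widetilde K^k\in\operatorname{conv}(K^k,K^{k+1},\dots)$ and a predictable increasing process $\widetilde K$, not necessarily right-continuous, such that a.s. $\widetilde K^k_t\to\widetilde K_t$ for all $t\in[0,T]$.
\end{enumerate}
\end{lm}

Let $Q$ be a countable subset of $\R$ and let $\{\G_q\}_{q\in Q}$ be an increasing family of $\sigma$-fields such that each $L^1(\G_q)$ is separable. Fix finite nonnegative $\G_q$-measurable random variables $b_q$. Let $\mathbb L_q$ be the set of $\G_q$-measurable $\R^d$-valued random vectors $\eta$ with $|\eta|\le b_q$. It is complete and separable for the metric $E(|\eta-\eta'|\wedge1)$. For $I\subset Q$ we equip $\mathbb L_I=\prod_{q\in I}\mathbb L_q$ with the product topology.

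\begin{defin}
A set $\B\subset\mathbb L_I$ is \emph{stable} if it is nonempty and for all $\eta,\eta'\in\B$, $q\in I$ and $G\in\G_q$ there is $\eta''\in\B$ such that
\[
\eta''_r=\ind{G}\eta_r+\ind{G^c}\eta'_r\qquad\text{for all } r\in I,\ r\ge q.
\]
\end{defin}

Nothing is required of $\eta''_r$ for $r<q$. The projection of a stable set onto any set of coordinates is stable.

\begin{lm}\label{lm.finite}
If $I$ is finite and $\B_1\supset\B_2\supset\dots$ are stable subsets of $\mathbb L_I$, then $\bigcap_k\overline{\B_k}$ is stable.
\end{lm}
\begin{proof}
Let $I=\{q_1<\dots<q_n\}$. Denote by $\B^i_k$ the projection of $\B_k$ onto the coordinates $q_i,\dots,q_n$, put $\B^i=\bigcap_k\overline{\B^i_k}$, and let $\B^{n+1}$ be a one-point set. The set $\B^i_k$ is closed under pasting along finite $\G_{q_i}$-measurable partitions. Hence $\overline{\B^i_k}$ and $\B^i$ are closed under pasting along countable ones.

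Deleting the first coordinate maps $\B^i$ into $\B^{i+1}$. We show that this map is onto. Given $\eta\in\B^{i+1}$, choose $\eta^k\in\B^i_k$ whose coordinates $q_{i+1},\dots,q_n$ converge to $\eta$ a.s. By Lemma \ref{lm.known}(i) there are $\G_{q_i}$-measurable integers $k_l\ge l$ such that $\eta^{k_l}_{q_i}$ converges a.s. The element $\sum_{k\ge l}\ind{\{k_l=k\}}\eta^k$ belongs to $\overline{\B^i_l}$, and all its coordinates converge a.s. as $l\to\infty$. The limit lies in $\B^i$ and extends $\eta$.

Thus $\B^1$ is nonempty and its projection onto $q_i,\dots,q_n$ equals $\B^i$ for each $i$. So $\B^1$ is stable.
\end{proof}

If $Q$ is dense, one cannot proceed by induction in either direction. The following argument uses minimality instead.

\begin{stw}\label{stw.sel}
Let $\A_1\supset\A_2\supset\dots$ be stable subsets of $\mathbb L_Q$. Then there are $\eta^k\in\A_k$ such that $\eta^k_q$ converges a.s. for every $q\in Q$.
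\end{stw}
\begin{proof}
Choose finite sets $Q_n\uparrow Q$ and let $\pi_n$ denote the projection onto $\mathbb L_{Q_n}$. Put $\Z^0_n=\bigcap_k\overline{\pi_n\A_k}$. Consider all sequences $(\Z_n)$ of closed stable sets such that
\[
\Z_n\subset\Z^0_n,\qquad \pi_n\Z_{n+1}\subset\Z_n,\qquad n\in\N,
\]
ordered by termwise inclusion. By Lemma \ref{lm.finite}, $(\Z^0_n)$ is such a sequence. The spaces $\mathbb L_{Q_n}$ are separable and metrizable, so every chain contains a decreasing sequence with the same termwise intersection. By Lemma \ref{lm.finite} this intersection is a lower bound of the chain. Zorn's lemma therefore gives a minimal sequence $(\Z_n)$.

For fixed $n$ the sets $\pi_n\Z_k$, $k\ge n$, are stable and decrease. By Lemma \ref{lm.finite} the sets $\Z'_n=\bigcap_{k\ge n}\overline{\pi_n\Z_k}\subset\Z_n$ form another sequence of the kind considered. Hence $\Z'_n=\Z_n$, and in particular $\pi_n\Z_{n+1}$ is dense in $\Z_n$. As in the Mittag-Leffler theorem, choose inductively $\zeta^n\in\Z_n$ so that $\zeta^{n+1}_q$ is within distance $2^{-n}$ of $\zeta^n_q$ for all $q\in Q_n$. Then $\zeta^n_q$ converges to some $\zeta_q$ for every $q$, and $\pi_n\zeta\in\Z_n\subset\Z_n^0$ for every $n$. It remains to take $\eta^k\in\A_k$ such that $\eta^k_q$ is within distance $2^{-k}$ of $\zeta_q$ for all $q\in Q_k$.
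\end{proof}

\section{BSDEs with constant directions of reflection}\label{sec3}

The following assumptions on $\xi$, $V$ and $f:\Omega\times[0,T]\times\R^d\to\R^d$ are used in the rest of the paper.
\begin{itemize}
\item[(A1)] $\xi$ is $\F_T$-measurable, $E|\xi|<\infty$ and $V\in\mathcal V^1_0$.
\item[(A2)] For each $y$ the process $f(\cdot,y)$ is adapted and $\F_T\otimes\mathcal B([0,T])$-measurable, $f$ is continuous in $y$, and $|f(t,y)|\le\bar f_t+\lambda|y|$. Here $\lambda\ge0$ is a constant and $\bar f$ is a process with the same measurability such that $E\int_0^T\bar f_r\,dr<\infty$.
\end{itemize}

Fix vectors $\gamma_1,\dots,\gamma_m\in\R^d$ and write $\Gamma\kappa=\sum_i\kappa^i\gamma_i$. Let $\mathcal C=C(\R^d;\R^m)$. A function $h\in\mathcal C$ determines a domain and its faces,
\[
\D(h)=\{y:h(y)\ge0\},\qquad \D^i(h)=\{y\in\D(h):h^i(y)=0\}.
\]
Their intersections with the ball $\{|y|\le r\}$ are denoted by $\D_r(h)$ and $\D^i_r(h)$. The constraints in our equation are given by an adapted \cadlag process $g$ with values in $\mathcal C$.

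\begin{defin}
A triple $(Y,M,K)$ of adapted \cadlag processes is a solution of $\mathrm{RBSDE}(\xi,f+dV,g,\Gamma)$ if
\begin{enumerate}[(i)]
\item $Y$ is of class D, $M$ is a martingale with $M_0=0$, and $K\in\mathcal V^1_0$ is $\R^m$-valued, predictable and increasing,
\item $g_t(Y_t)\ge0$ for $t\in[0,T]$,
\item $\int_0^Tg^i_{r-}(Y_{r-})\,dK^i_r=0$ for $i=1,\dots,m$,
\item $Y_t=\xi+\int_t^Tf(r,Y_r)\,dr+\int_t^Td(V+\Gamma K-M)_r$ for $t\in[0,T]$.
\end{enumerate}
\end{defin}

\begin{defin}
A function $h\in\mathcal C$ has \emph{property} $(\mathrm S_\Gamma)$ if for every compact set $\Sigma\subset\D(h)$ with at least two points and every $y\in\Sigma$ there is $p\in\R^d$ such that $y$ does not maximize $\ip{p}{\cdot}$ over $\Sigma$, and $\ip{p}{\gamma_i}\le0$ whenever $\D^i(h)$ contains a maximizer.
\end{defin}

We make three assumptions on $g$.
\begin{itemize}
\item[(G1)] $g_T(\xi)\ge0$.
\item[(G2)] A.s., all the functions $g_t$ and $g_{t-}$ have property $(\mathrm S_\Gamma)$.
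\item[(G3)] There are an $\R^n$-valued process $X=C+N\in\mathcal Q$ and a convex Lipschitz function $\psi:\R^d\times\R^n\to[0,\infty)$ with the following property. A.s., for all $t\in(0,T]$ and $x\in\R^d$ there is $\kappa\in[0,\infty)^m$ such that $y=x+\Gamma\kappa$ satisfies
\[
g_{t-}(y)\ge0,\qquad\ip{\kappa}{g_{t-}(y)}=0,\qquad\psi(y,X_{t-})+|\kappa|\le\psi(x,X_{t-}).
\]
\end{itemize}
The set of all such $\kappa$ is compact. We denote it by $\Pi_t(x)$.

By a \emph{test function} we mean a smooth convex function $\varphi$ on $\R^d$ with Lipschitz constant at most $1$. Let $O_\varphi$ be the set of pairs $(h,r)\in\mathcal C\times[0,\infty)$ such that, for each $i$, $\ip{\nabla\varphi}{\gamma_i}\le0$ in a neighbourhood of $\D^i_r(h)$. This set is open, because if $(h_n,r_n)\to(h,r)$ and $y_n\in\D^i_{r_n}(h_n)$, then $\{y_n\}$ has a cluster point in $\D^i_r(h)$.

\begin{lm}\label{lm.test}
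There is a countable family $\Phi_0$ of test functions with the following property. If $h$ satisfies $(\mathrm S_\Gamma)$, $y\in\D_r(h)$ and $z\in\R^d\setminus\{y\}$, then $(h,r)\in O_\varphi$ and $\varphi(z)>\varphi(y)$ for some $\varphi\in\Phi_0$.
\end{lm}
\begin{proof}
The sets $O_\varphi\times\{(y,z):\varphi(z)>\varphi(y)\}$ are open in a separable metrizable space. It is therefore enough to find a suitable test function for fixed $h,r,y,z$.

Let $\Phi$ be the set of nonnegative convex Lipschitz functions which vanish at $y$ and, for each $i$, are decreasing in the direction $\gamma_i$ near every point of $\D^i_r(h)$. It contains $0$ and is closed under sums and positive multiples. Let $\Sigma$ be the set of points of $\D_r(h)$ at which all members of $\Phi$ vanish. It is compact and contains $y$.

Let $\ell$ be an affine function with gradient $p$ such that
\begin{equation}\label{eq.ell}
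\ell(y)<0,\qquad \ip{p}{\gamma_i}\le0\ \text{ whenever }\ \D^i(h)\cap\Sigma\cap\{\ell\ge0\}\ne\emptyset.
\end{equation}
We claim that some member of $\Phi$ dominates $\ell$. The union of the sets $\D^i_r(h)\cap\{\ell\ge0\}$ over all $i$ with $\ip{p}{\gamma_i}>0$ is compact and disjoint from $\Sigma$. So there is $\varphi_0\in\Phi$ with $\varphi_0>\ell$ on this union. If $\ip{p}{\gamma_i}>0$, then $\varphi_0>\ell$ on the whole of $\D^i_r(h)$, and $\varphi_0\vee\ell=\varphi_0$ near this set. If $\ip{p}{\gamma_i}\le0$, then both $\varphi_0$ and $\ell$ decrease in the direction $\gamma_i$ near $\D^i_r(h)$. Hence $\varphi_0\vee\ell\in\Phi$, which proves the claim.

Suppose that $\Sigma\ne\{y\}$ and take $p$ from $(\mathrm S_\Gamma)$. By compactness, $\ell=\ip{p}{\cdot}-\max_\Sigma\ip{p}{\cdot}+\varepsilon$ satisfies \eqref{eq.ell} for small $\varepsilon>0$. It is positive somewhere on $\Sigma$, which contradicts the claim. Thus $\Sigma=\{y\}$, and \eqref{eq.ell} holds for any affine $\ell$ with $\ell(y)<0<\ell(z)$. This gives $\varphi\in\Phi$ with $\varphi(z)>\varphi(y)$. Convolving it with a mollifier of small support and multiplying by a small positive constant we get the required test function.
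\end{proof}

\begin{tw}\label{tw.3}
If \emph{(A1), (A2)} and \emph{(G1)--(G3)} hold, then $\mathrm{RBSDE}(\xi,f+dV,g,\Gamma)$ has a solution.
\end{tw}
\begin{proof}
In Steps 1--6 we assume that $\lambda=0$. Put
\[
W_t=\int_0^t\bar f_r\,dr+|V|_t+|C|_t,\qquad \zeta=1+|\xi|+|X_T|+|V|_T+|C|_T.
\]

{\bf Step 1.} We construct a dense family of predictable times.

We may assume that $L^1(\F_T)$ is separable. Indeed, take a countably generated $\sigma$-field $\mathcal H^0\subset\F_T$ such that $\xi$ is $\mathcal H^0$-measurable and $f(\cdot,y),\bar f,V,g,X,C$ are $\mathcal H^0\otimes\mathcal B([0,T])$-measurable. Let $\mathcal H^{n+1}$ be generated by $\mathcal H^n$ and the variables $P(G|\F_t)$, where $t$ is rational and $G$ runs over a countable algebra generating $\mathcal H^n$. Let $\mathcal H$ be generated by all $\mathcal H^n$ and the null sets. By right-continuity, $E(\cdot|\F_t)$ maps $L^1(\mathcal H)$ into itself for every $t$. So the assumptions hold for the filtration $\{\mathcal H\cap\F_t\}$, its martingales are $\Fb$-martingales, and a solution for this filtration is a solution for $\Fb$.

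Consider $g$, $W$ and the martingales whose terminal values belong to a countable dense subset of $L^1(\F_T)$. Their jumps are covered by the graphs of countably many totally inaccessible times and of predictable times $\tau_1=T,\tau_2,\dots$ with values in $(0,T]$. Put
\[
\Lambda_t=t+\sum_{n\ge1}2^{-n}\ind{\{\tau_n\le t\}},\qquad Q=\mathbb Q\cap(0,T+1],\qquad\sigma_q=\inf\{t:\Lambda_t\ge q\}.
\]
The times $\sigma_q$ are predictable, take values in $(0,T]$ and increase with $q$. Each $\tau_n(\omega)$ equals $\sigma_q(\omega)$ for some $q\in Q$. Moreover,
\begin{equation}\label{eq.clock}
t<\sigma_q\le t+q-\Lambda_t\qquad\text{if }q>\Lambda_t.
\end{equation}
Let $\rho$ be a predictable time with values in $(0,T]$ and let $M$ be any martingale. By the choice of $\tau_n$ and Doob's maximal inequality,
\begin{equation}\label{eq.nojump}
g,\ W\text{ and }M\text{ are a.s. continuous at }\rho\text{ on }\{\rho\ne\sigma_q\text{ for all }q\in Q\}.
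\end{equation}

{\bf Step 2.} We define approximate solutions and show that they can be pasted.

Choose finite sets $Q_k\uparrow Q$ and put $f^j_k(t,y)=\inf_z(f^j(t,z)+k|y-z|)$. The functions $f_k$ are Lipschitz in $y$, $|f^j_k|\le\bar f$, and $f_k\uparrow f$ locally uniformly in $y$. An \emph{approximate solution of order $k$} is a triple $(Y,F,K)$ with the following properties.
\begin{enumerate}[(a)]
\item $F$ is measurable and adapted, and $f_k(t,Y_t)\le F_t\le f(t,Y_t)$ for a.e. $(\omega,t)$.
\item $K\in\mathcal V^1_0$ is predictable and increasing. It is constant except for jumps at the times $\sigma_q$, with $q$ in some finite subset of $Q$.
\item $Y_T=\xi$ and $Y+\int_0^\cdot F_r\,dr+V+\Gamma K$ is a martingale.
\item $\Delta K_t\in\Pi_t(Y_{t-}-\Gamma\Delta K_t)$ whenever $\Delta K_t\ne0$ or $t=\sigma_q$ for some $q\in Q_k$.
\end{enumerate}
Note that $|F|\le d\bar f$. Let $\A_k$ be the set of families $(Y_{\sigma_q-})_{q\in Q}$ obtained from approximate solutions of order $k$. Clearly $\A_{k+1}\subset\A_k$. We show that $\A_k$ is stable with respect to $\G_q=\F_{\sigma_q-}$.

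Let $(Y^i,F^i,K^i)$, $i=1,2$, be of order $k$, and let $\sigma=\sigma_q$, $G\in\F_{\sigma-}$. On $[\sigma,T]$ put
\[
F=\ind{G}F^1+\ind{G^c}F^2,\qquad dK=\ind{G}\,dK^1+\ind{G^c}\,dK^2,
\]
and on $[0,\sigma)$ put $K=0$. The process $K$ is predictable because $\ind{G}\ind{[\sigma,T]}$ is. Define $Y$ by (c) and the requirement that $F=f_k(\cdot,Y)$ on $[0,\sigma)$. This is a BSDE with a Lipschitz generator, and it is solved by a contraction in $L^1(e^{\mu t}dt\otimes P)$ with large $\mu$. By (c), the values $Y_t$ and $Y_{t-}$ for $t\ge\sigma$ depend on $F$ and $dK$ only through their restrictions to $[\sigma,T]$. They coincide with those of $Y^1$ on $G$ and with those of $Y^2$ on $G^c$. So (a)--(c) hold, and (d) holds for $t\ge\sigma$.

Let $q'$ be the largest element of $Q_k$ less than $q$, if there is one, and let $\sigma'=\sigma_{q'}$. The event $\{\sigma'<\sigma\}$ belongs to $\F_{\sigma'-}$. On it choose an $\F_{\sigma'-}$-measurable selection $\kappa\in\Pi_{\sigma'}(Y_{\sigma'-})$, and put $\kappa=0$ elsewhere. Since $|\kappa|\le\psi(Y_{\sigma'-},X_{\sigma'-})$, it is integrable. Add $\kappa\ind{[\sigma',T]}$ to $K$, keep $F$ on $[\sigma',T]$, and solve the BSDE again with $F=f_k(\cdot,Y)$ on $[0,\sigma')$. This does not change $Y$ on $[\sigma',T]$ and adds $\Gamma\kappa$ to $Y_{\sigma'-}$. Now (d) holds for $t\ge\sigma'$, and $Y_{t-}$ is unchanged for $t\ge\sigma$. After finitely many repetitions we obtain an approximate solution of order $k$ with the prescribed values $Y_{\sigma_r-}$, $r\ge q$. The same procedure started with $q=\sigma=\infty$ and $K=0$ shows that $\A_k\ne\emptyset$.

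{\bf Step 3.} We show that there is a constant $c$, depending only on $d$, $\psi$ and $\Gamma$, such that every approximate solution satisfies
\begin{equation}\label{eq.bound}
|Y_t|+E(|K_T-K_t|\,|\,\F_t)\le B_t:=c\,E\Big(\zeta+\int_t^T\bar f_r\,dr\,\Big|\,\F_t\Big),\qquad t\in[0,T].
\end{equation}
Let $a$ be $d$ times the Lipschitz constant of $\psi$. For $\sigma=\sigma_q$ we have
\[
Y_{\sigma-}-\Gamma\Delta K_\sigma=E(Y_\sigma+\Delta V_\sigma|\F_{\sigma-}),\qquad X_{\sigma-}=E(X_\sigma-\Delta C_\sigma|\F_{\sigma-}).
\]
By (d) and Jensen's inequality,
\[
\psi(Y_{\sigma-},X_{\sigma-})+|\Delta K_\sigma|\le\psi(Y_{\sigma-}-\Gamma\Delta K_\sigma,X_{\sigma-})\le E(\psi(Y_\sigma,X_\sigma)+a\Delta W_\sigma|\F_{\sigma-}).
\]
If $\alpha$ is a stopping time and $K$ is constant on $[\alpha,\sigma)$, then Jensen's inequality also gives
\[
\psi(Y_\alpha,X_\alpha)\le E(\psi(Y_{\sigma-},X_{\sigma-})+a(W_{\sigma-}-W_\alpha)|\F_\alpha)\quad\text{on }\{\alpha<\sigma\}.
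\]
We sum these inequalities over the finitely many times in (b), to which we add $T$. Since $\psi\ge0$,
\[
E(|K_T-K_t|\,|\,\F_t)\le E(\psi(\xi,X_T)+a(W_T-W_t)|\F_t).
\]
Together with (c) this proves \eqref{eq.bound}.

The process $B$ is dominated by the martingale with terminal value $\bar\zeta=c(\zeta+\int_0^T\bar f_r\,dr)$. For $u>0$ the time $\theta=\inf\{t:|K_t|\ge u\}$ is predictable, so by \eqref{eq.bound},
\[
E(|K_T|-u)^+\le E\big(|K_T-K_{\theta-}|\ind{\{\theta\le T\}}\big)\le E\big(B_{\theta-}\ind{\{\theta\le T\}}\big)\le E\big(\bar\zeta\ind{\{|K_T|\ge u\}}\big).
\]
As $P(|K_T|\ge u)\le E\bar\zeta/u$, the variables $K_T$ of all approximate solutions are uniformly integrable.

{\bf Step 4.} We select a sequence and define its candidate limit.

By Proposition \ref{stw.sel} with $b_q=B_{\sigma_q-}$, there are approximate solutions $(Y^k,F^k,K^k)$ of order $k$ such that
\[
Y^k_{\sigma_q-}\to\eta_q\quad\text{a.s. and in }L^1,\qquad q\in Q.
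\]
By (d), $g_{\sigma_q-}(\eta_q)\ge0$. By (c) and \eqref{eq.bound} the sums $\sum_iE|E(\eta_{q_{i+1}}-\eta_{q_i}|\G_{q_i})|$ are bounded uniformly over all $q_1<\dots<q_n$. The upcrossing inequality for quasimartingales then shows that a.s. $q\mapsto\eta_q$ has one-sided limits along $Q$ at every point. Put
\[
Y_t=\lim_{q\downarrow\Lambda_t,\ q>\Lambda_t}\eta_q\quad\text{for }t<T,\qquad Y_T=\xi.
\]
The process $Y$ is c\`adl\`ag. By \eqref{eq.clock} and (G1) it is adapted, $g_t(Y_t)\ge0$ and $|Y_t|\le B_t$.

Let $\widehat Y$ be the predictable process equal to $\eta_q$ on the graph of $\sigma_q$, $q\in Q$, and to the predictable projection of $Y$ off these graphs. It is well defined because $\eta_q=\eta_{q'}$ on $\{\sigma_q=\sigma_{q'}\}$. If $\rho$ is predictable, then on the event in \eqref{eq.nojump} we have $\widehat Y_\rho=Y_\rho$, $g_{\rho-}=g_\rho$ and $B_{\rho-}=B_\rho$. By the predictable section theorem, a.s.
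\[
g_{t-}(\widehat Y_t)\ge0,\qquad|\widehat Y_t|\le B_{t-},\qquad t\in(0,T].
\]

{\bf Step 5.} We show that, along a subsequence, $Y^k\to Y$ uniformly on $[0,T]$ a.s.

Put $\Xi_t=(g_t,B_t)$, fix a metric on $\mathcal C\times[0,\infty)$ and fix $\varphi\in\Phi_0$. Let $\alpha$ run over the rational times in $[0,T]$ and over a sequence of stopping times, bounded by $T$, which cover the jumps of $\Xi$. For each such $\alpha$ and $n\in\N$ put
\[
\beta=\inf\{t\ge\alpha:\operatorname{dist}(\Xi_t,O_\varphi^c)<1/n\}\wedge T.
\]
We obtain countably many pairs $(\alpha,\beta)$. For each of them $\Xi_{t-}\in O_\varphi$ on $(\alpha,\beta]$. Conversely, the intervals $[\alpha,\beta)$ cover $\{t<T:\Xi_t\in O_\varphi\}$, the intervals $(\alpha,\beta]$ cover $\{t>0:\Xi_{t-}\in O_\varphi\}$, and the open intervals $(\alpha,\beta)$ cover the intersection of these two sets.

By (d) and \eqref{eq.bound}, $K^{k,i}$ increases only when $Y^k_{t-}\in\D^i_{B_{t-}}(g_{t-})$. Hence
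\[
\ip{\nabla\varphi(Y^k_{t-})}{\gamma_i}\,dK^{k,i}_t\le0\quad\text{on }(\alpha,\beta].
\]
Write $\overline W=d\cdot W$. By It\^o's formula and convexity, $\varphi(Y^k)+\overline W$ is on $[\alpha,\beta]$ the sum of a local martingale and an increasing process. It is of class D, so it is a submartingale there. For $q\in Q$ put
\[
\Theta^k_q=\big(\varphi(Y^k_{\sigma_q-})+\overline W_{\sigma_q-}\big)\ind{\{\sigma_q\le\beta\}}+\big(\varphi(0)+B_\beta+\overline W_\beta\big)\ind{\{\sigma_q>\beta\}}.
\]
Optional stopping along a sequence announcing $\sigma_q$ gives
\begin{equation}\label{eq.sub}
\varphi(Y^k_t)\le E(\Theta^k_q|\F_t)-\overline W_t,\qquad\alpha\le t<\beta\wedge\sigma_q.
\end{equation}
Define $\Theta_q$ like $\Theta^k_q$, with $\eta_q$ in place of $Y^k_{\sigma_q-}$, and put $Z^{\alpha,\beta,q}_t=E(\Theta_q|\F_t)-\overline W_t$. We have $\Theta^k_q\to\Theta_q$ in $L^1$. By Doob's inequality and a diagonal argument we may assume that, for all $\varphi\in\Phi_0$ and all $\alpha,\beta,q$, the right-hand side of \eqref{eq.sub} converges to $Z^{\alpha,\beta,q}$ uniformly a.s. Taking infima over the countably many triples $(\alpha,\beta,q)$, define
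\[
u^\varphi_t=\inf\{Z^{\alpha,\beta,q}_t:\alpha\le t<\beta\wedge\sigma_q\},\qquad
v^\varphi_t=\inf\{Z^{\alpha,\beta,q}_{t-}:\alpha<t\le\beta\wedge\sigma_q\}.
\]
We claim that a.s.
\begin{align}
u^\varphi_t&\le\varphi(Y_t)\quad\text{for all }t<T\text{ with }\Xi_t\in O_\varphi,\label{eq.u}\\
v^\varphi_t&\le\varphi(\widehat Y_t)\quad\text{for all }t>0\text{ with }\Xi_{t-}\in O_\varphi.\label{eq.v}
\end{align}
The process $u^\varphi$ is optional and $v^\varphi$ is predictable. By the section theorems it suffices to check \eqref{eq.u} at stopping times and \eqref{eq.v} at predictable times.

Let $\rho$ be a stopping time and fix $(\alpha,\beta)$. On the event $G=\{\alpha\le\rho<\beta\}$ choose $\F_\rho$-measurable $q_n\in Q$ with $\Lambda_\rho<q_n\le\Lambda_\rho+1/n$. By \eqref{eq.clock}, $\sigma_{q_n}>\rho$ and $\sigma_{q_n}\to\rho$. So $\Theta_{q_n}\to\varphi(Y_\rho)+\overline W_\rho$ a.s. on $G$. Since $G\cap\{q_n=q\}\in\F_{\sigma_q-}$, the time equal to $\sigma_{q_n}$ on $G$ and to $T$ elsewhere is predictable. Therefore the variables $\ind{G}B_{\sigma_{q_n}-}$, and with them $\ind{G}\Theta_{q_n}$, are uniformly integrable. Conditioning on $\F_\rho$ we get
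\begin{equation}\label{eq.inf}
\inf\{Z^{\alpha,\beta,q}_\rho:q\in Q,\ \sigma_q>\rho\}\le\varphi(Y_\rho)\quad\text{a.s. on }\{\alpha\le\rho<\beta\}.
\end{equation}
This proves \eqref{eq.u}.

Now let $\rho$ be predictable. On $\{\alpha<\rho\le\beta,\ \rho=\sigma_q\}$ we have $Z^{\alpha,\beta,q}_{\rho-}=\varphi(\eta_q)=\varphi(\widehat Y_\rho)$. On the event where $\Xi_{\rho-}\in O_\varphi$ and $\rho$ differs from all $\sigma_q$, we have $\rho<T$ and $\Xi_\rho=\Xi_{\rho-}$, so $\alpha<\rho<\beta$ for some pair. On this event $Z^{\alpha,\beta,q}_{\rho-}=Z^{\alpha,\beta,q}_\rho$ and $\widehat Y_\rho=Y_\rho$ by \eqref{eq.nojump}, and we can use \eqref{eq.inf} again. This proves \eqref{eq.v}.

Fix $\omega$ outside a null set. Suppose that $t_k\to t$ and $Y^k_{t_k}\to z$ along some subsequence. If $t_k\ge t$ and $t<T$, then \eqref{eq.sub} and \eqref{eq.u} give $\varphi(z)\le u^\varphi_t\le\varphi(Y_t)$ for every $\varphi\in\Phi_0$ with $\Xi_t\in O_\varphi$. By (G2) and Lemma \ref{lm.test}, $z=Y_t$. The same conclusion is trivial if $t_k=t=T$. If $t_k<t$, then \eqref{eq.v} gives $z=\widehat Y_t$ in the same way.

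The paths $Y^k(\omega)$ are uniformly bounded. Taking $t_k=t$ we see that $Y^k\to Y$ pointwise. Letting $t_k\uparrow t$ slowly enough we then get $\widehat Y_t=Y_{t-}$. Thus $Y^k_{t_k}-Y_{t_k}\to0$ along every subsequence on which $t_k$ converges from one side. This is uniform convergence.

{\bf Step 6.} We pass to the limit in the equation.

By (a) and Step 5, $F^k\to f(\cdot,Y)$ in $L^1(dt\otimes P)$. Apply Lemma \ref{lm.known}(ii) to $K^k$. By Step 3, $\widetilde K^k_T\to\widetilde K_T$ in $L^1$. So the same convex combinations of the martingales in (c) converge uniformly in probability, and
\[
M=Y-Y_0+\int_0^\cdot f(r,Y_r)\,dr+V+\Gamma\widetilde K
\]
is a \cadlag martingale. In particular $\Gamma\widetilde K$ is right-continuous. Put
\[
K_t=\widetilde K_t-\sum_{s<t}(\widetilde K_{s+}-\widetilde K_s).
\]
The sum is left-continuous and adapted. Hence $K\in\mathcal V^1_0$ is predictable and increasing, and $\Gamma K=\Gamma\widetilde K$. It remains to check condition (iii).

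For fixed $\omega$ the family $\{g_s\}$ is relatively compact in $\mathcal C$, so $g_s(Y^k_s)\to g_s(Y_s)$ uniformly in $s$. Suppose that $g^i_{t-}(Y_{t-})>0$. Then there is $\delta>0$ such that $g^i_{s-}(Y^k_{s-})>0$ for all $s\in(t-\delta,t]$ and all large $k$. By (d), $K^{k,i}$ is constant on $[t-\delta,t]$, and hence so are $\widetilde K^i$ and $K^i$. Any union of intervals of the form $(t-\delta,t]$ is the union of countably many of them. Thus $dK^i$ does not charge $\{t:g^i_{t-}(Y_{t-})>0\}$. So $(Y,M,K)$ is a solution, and $|Y|\le B$.

{\bf Step 7.} We treat the case $\lambda>0$. Put
\[
\overline N_t=E\Big(\zeta+\int_0^T\bar f_r\,dr\,\Big|\,\F_t\Big),\qquad\overline B_t=c\,e^{c\lambda(T-t)}\overline N_t.
\]
Compose $f(t,\cdot)$ with the radial retraction onto the ball $\{|y|\le\overline B_t\}$. The new generator is bounded by the integrable process $\bar f+\lambda\overline B$. By Steps 1--6 the corresponding equation has a solution with
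\[
|Y_t|\le c\overline N_t+c\lambda E\Big(\int_t^T\overline B_r\,dr\,\Big|\,\F_t\Big)=\overline B_t.
\]
This solution also solves the original equation.
\end{proof}

\section{Systems of BSDEs with oblique reflection}\label{sec4}

In this section $U$ is an adapted \cadlag $\R^d$-valued process and $H$ is an adapted \cadlag process with values in $C(\R^d;\R^d)$. By a solution of \eqref{eq.1.1} we mean a quadruple $(Y,M,K,A)$ of adapted \cadlag processes satisfying \eqref{eq.1.1}, in which $Y$ is of class D, $M$ is a martingale with $M_0=0$, and $K,A\in\mathcal V^1_0$ are predictable and increasing.

\begin{defin}
A continuous function $H:\R^d\to\R^d$ has \emph{property} (S) if the following holds for every compact set $\Sigma\subset\{z:H(z)\le z\}$ which has a least element $y$ and at least two points. There is $p\in\R^d$ such that $y$ does not maximize $\ip{p}{\cdot}$ over $\Sigma$, and every maximizer $z$ satisfies $z^j>H^j(z)$ for all $j$ with $p^j>0$.
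\end{defin}

Informally, (S) says that reflection alone cannot hold a solution above a constant terminal value $y$ which already satisfies the constraints.

\begin{stw}\label{stw.S}
A continuous function $H$ has property \emph{(S)} in each of the following cases.
\begin{enumerate}[\rm(i)]
\item $H^j(z)-H^j(y)<\max_k(z^k-y^k)$ for all $j$ and all $z\ge y$, $z\ne y$. This includes all decreasing functions.
\item $H^j(y)=\max_{k\ne j}h_{j,k}(y^k)$, where $h_{j,k}$ are continuous and $h_{j,k}(s)\le s$, and there is no free loop. The latter means that there are no $s\in\R$ and $j_1,\dots,j_n,j_{n+1}=j_1$ with $h_{j_i,j_{i+1}}(s)=s$ for $i=1,\dots,n$.
\item The functions $H^j$ are convex and differentiable, and for every $z\ge H(z)$ the principal submatrix of $I-DH(z)$ indexed by $J(z)=\{j:z^j=H^j(z)\}$ is completely-$\mathcal S$ or empty.
\end{enumerate}
\end{stw}
\begin{proof}
Let $\Sigma$ and $y$ be as in the definition, and put $\bar z^j=\max_{z\in\Sigma}z^j$.

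(i) Choose $j$ for which $\delta=\bar z^j-y^j$ is largest, and take $p=e_j$. Then $\delta>0$, and each maximizer $z$ satisfies $H^j(z)<H^j(y)+\delta\le y^j+\delta=z^j$.

(ii) Let $J=\{j:\bar z^j>y^j\}$, $s=\max_{j\in J}\bar z^j$ and $J_0=\{j\in J:\bar z^j=s\}$. Suppose that no $p=e_j$ with $j\in J_0$ has the required property. Then for each $j\in J_0$ there are $z\in\Sigma$ and $k\ne j$ with $s=z^j=h_{j,k}(z^k)$. If $z^k=y^k$, then $s\le H^j(y)\le y^j$, which is false. So $k\in J$ and $s\le z^k\le\bar z^k\le s$. Hence $k\in J_0$ and $h_{j,k}(s)=s$. Repeating this we find a free loop, a contradiction.

(iii) Let $z$ be a point of $\Sigma$ farthest from $y$ in the Euclidean distance. It is the only maximizer of $\ip{z-y}{\cdot}$ over $\Sigma$. The transpose of a completely-$\mathcal S$ matrix is completely-$\mathcal S$ (see \cite{RW}). So there is $v\ge0$, vanishing off $J(z)$, such that $\nu=(I-DH(z))^{\top}v$ has $\nu^j>0$ for all $j\in J(z)$. By convexity, $0\le\ip{v}{w-H(w)}\le\ip{\nu}{w-z}$ for $w\in\Sigma$. Therefore $z$ is the only maximizer for $p=z-y-s\nu$, whatever $s\ge0$ is. For large $s$ we have $p^j\le0$ for all $j\in J(z)$.
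\end{proof}

In (ii) the functions $h_{j,k}$ need not be monotone or Lipschitz. The absence of free loops is condition (A8) of \cite{T}, which comes from \cite{HZ}.

We use the Mokobodzki condition in the following form. For increasing $H$ it is condition (M) of \cite{T}.
\begin{itemize}
\item[(M)] There is $X\in\mathcal Q$ such that a.s. $H_t(y)\le X_t\le U_t$ for all $t\in[0,T]$ and $y\le U_t$.
\end{itemize}

\begin{tw}\label{tw.4}
Assume \emph{(A1), (A2), (M)} and $H_T(\xi)\le\xi\le U_T$. If a.s. all the functions $H_t$ and $H_{t-}$ have property \emph{(S)}, then \eqref{eq.1.1} has a solution.
\end{tw}
\begin{proof}
We apply Theorem \ref{tw.3} with $m=2d$, $\gamma_j=e_j$, $\gamma_{d+j}=-e_j$ and $g_t(y)=(y-H_t(y),U_t-y)$. Condition (G1) is assumed.

To check (G2), fix $\omega$ and write $H,U$ for the values at $t$ or at $t-$. Let $\Sigma\subset\{z:H(z)\le z\le U\}$ be compact with at least two points, and let $y\in\Sigma$. Suppose first that $z^j<y^j$ for some $z\in\Sigma$ and some $j$. Take $p=-e_j$. Then $\ip{p}{\gamma_i}>0$ only for $i=d+j$, and every maximizer has $j$-th coordinate less than $y^j\le U^j$. So $p$ is as required in $(\mathrm S_\Gamma)$.

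Otherwise $y$ is the least element of $\Sigma$. Among the vectors $p$ given by (S) take one with the fewest negative coordinates. It satisfies the requirement of $(\mathrm S_\Gamma)$ for $i\le d$. Suppose that $p^j<0$ and $z^j=U^j$ for some maximizer $z$. Then $z$ also maximizes $\ip{e_j}{\cdot}$ over $\Sigma$. Hence every maximizer for $p'=p-p^je_j$ is a maximizer for $p$. So $p'$ is as required in (S) and has fewer negative coordinates, a contradiction. This proves (G2).

We check (G3) with $\psi(y,x)=|y-x|$. Write $H,X,U$ for the left limits at $t$. Applying (M) to $y\wedge U_s$ and letting $s\uparrow t$ we get $H(y)\le X\le U$ for $y\le U$. Let $x\in\R^d$. By Brouwer's theorem the map $y\mapsto(x\vee H(y))\wedge U$ has a fixed point $y$ in the box $[x\wedge U,U]$. It satisfies $H(y)\le y\le U$. If $y^j>x^j$, then $y^j=H^j(y)\le X^j$. If $y^j<x^j$, then $y^j=U^j\ge X^j$. So $\kappa=((y-x)^+,(y-x)^-)$ satisfies $y=x+\Gamma\kappa$, $\ip{\kappa}{g_{t-}(y)}=0$ and $|y-X|+|\kappa|=|x-X|$.
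\end{proof}

\begin{rem}
If $H_t(y)\le X_t$ for all $y\in\R^d$, the conclusion also holds for the system without upper barrier. One takes $m=d$ in the above proof and applies Brouwer's theorem to $y\mapsto x\vee H(y)$ on the box $[x,x\vee X]$.
\end{rem}

The next example shows that (S) cannot simply be omitted. It also shows that monotonicity cannot be omitted from the existence theorem of \cite{T}.

\begin{ex}\label{ex.4}
Let the filtration be trivial, $T=1$, $d=4$, $\xi=0$, $f=0$, and let $U^j=3$ and $V^j_t=-3\cdot\ind{\{t=1\}}$ for all $j$. For a complex number $w$ with modulus $|w|$ put $\chi(w)=2w/(1+\mathrm i|w|)$. Then $|\chi|<2$, and $0$ is the only fixed point of $\chi$. Define
\[
H_t(y)=\big(\operatorname{Re}\chi(w)+1-t,\ \operatorname{Im}\chi(w),\ y^1,\ y^2\big),\qquad w=y^3+\mathrm iy^4.
\]
This function is continuous, $H^j$ does not depend on $y^j$, $H_1(\xi)=\xi$, and (M) holds with $X=U$.

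Suppose that \eqref{eq.1.1} has a solution. The constraints give $Y^j_{1-}\ge-2$ for all $j$. Since $Y^j_{1-}=-3+\Delta K^j_1-\Delta A^j_1$, all jumps $\Delta K^j_1$ are positive. Hence $Y_{1-}=H_1(Y_{1-})$, which forces $Y_{1-}=0$. For $t<1$ close to $1$ the process $A$ is therefore constant on $[t,1)$, and $Y_t=K_{1-}-K_t$ is nonnegative and small. For small $y^3,y^4\ge0$,
\[
\operatorname{Re}\chi(w)+\operatorname{Im}\chi(w)\ge\frac{2(1-|w|)}{1+|w|^2}\,(y^3+y^4)\ge y^3+y^4.
\]
The constraints now give $Y^3_t+Y^4_t\ge Y^1_t+Y^2_t\ge Y^3_t+Y^4_t+1-t$, which is impossible.
\end{ex}

\section{Reflection in an orthant}\label{sec5}

Let $R$ be a $d\times d$ matrix, not necessarily invertible. A solution of \eqref{eq.1.2} is a solution of $\mathrm{RBSDE}(\xi,f+dV,g,R)$ with $g_t(y)=y-L_t$.

\begin{tw}\label{tw.5}
The following conditions are equivalent.
\begin{enumerate}[\rm(i)]
\item $R$ is completely-$\mathcal S$.
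\item For every filtration satisfying the usual conditions, all $\xi,V,f$ satisfying \emph{(A1), (A2)} and every adapted \cadlag process $L$ of class {\em D} with $L_T\le\xi$, equation \eqref{eq.1.2} has a solution, in which $K$ is continuous if $L$ and $V$ are continuous.
\end{enumerate}
\end{tw}
\begin{proof}
Assume (i). Then $R^\top$ is completely-$\mathcal S$ as well (see \cite{RW}). So for each $J\subset\{1,\dots,d\}$ there is a vector $v_J$, positive on $J$ and zero off $J$, such that $(R^\top v_J)^j\ge1$ for $j\in J$. Thus
\begin{equation}\label{eq.vJ}
\ip{v_J}{R\kappa}\ge|\kappa|\qquad\text{if }\kappa\ge0\text{ vanishes off }J.
\end{equation}
Multiplying these vectors by large constants, in decreasing order of $\#J$, we may assume that $v^j_J\ge v^j_{J'}$ whenever $j\in J\subset J'$. Put $\bar v=\max_J|v_J|$. We check the assumptions of Theorem \ref{tw.3}, where now $\gamma_j=Re_j$. Condition (G1) is assumed.

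{\bf Step 1.} We prove (G2). Let $l\in\R^d$, let $\Sigma\subset\{z:z\ge l\}$ be compact with at least two points, and let $y\in\Sigma$. Take a point $z\in\Sigma$ farthest from $y$ in the Euclidean distance and put $J=\{j:z^j=l^j\}$. Since $z$ minimizes $\ip{v_J}{\cdot}$ over $\Sigma$, it is the only maximizer for $p=z-y-sv_J$, whatever $s\ge0$ is. By \eqref{eq.vJ}, $\ip{p}{Re_j}\le0$ for all $j\in J$ if $s$ is large.

{\bf Step 2.} We prove (G3). Let $X$ be the Snell envelope of $|L|$. It is a \cadlag supermartingale of class D, so $X\in\mathcal Q$. Define
\[
\psi(y,b)=\max_{J\subset\{1,\dots,d\}}\big(2\bar v\,b\,\#J-\ip{v_J}{y}\big),\qquad y\in\R^d,\ b\in\R.
\]
This function is convex and Lipschitz. It is nonnegative because $J=\emptyset$ is allowed. Fix $\omega$, $t$ and $x$, and write $l=L_{t-}$, $b=X_{t-}$, so that $|l|\le b$.

Let $r>\bar v|x-l|$. Apply Brouwer's theorem to the map which sends $\kappa$ to the Euclidean projection of $\kappa-(x-l+R\kappa)$ onto the simplex $\{\kappa'\ge0:|\kappa'|\le r\}$. For a fixed point $\kappa$, the vector $w=x-l+R\kappa$ satisfies $\ip{w}{\kappa'-\kappa}\ge0$ for all $\kappa'$ in the simplex. Hence $w^j\le0$ on $J_0=\{j:\kappa^j>0\}$, and by \eqref{eq.vJ},
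\[
0\ge\ip{v_{J_0}}{w}\ge|\kappa|-\bar v|x-l|.
\]
So $|\kappa|<r$, and this in turn gives $w\ge0$. Thus $y=x+R\kappa$ satisfies $y\ge l$, with $y^j=l^j$ for $j\in J_0$.

In particular $y^i\ge-b$ for all $i$, and $y^j\le b$ for $j\in J_0$. If $j\in J_0\setminus J$ and $J'=J\cup\{j\}$, then
\[
\ip{v_{J'}}{y}-\ip{v_J}{y}=v^j_{J'}y^j-\sum_{i\in J}(v^i_J-v^i_{J'})y^i\le2\bar vb.
\]
Therefore the maximum defining $\psi(y,b)$ is attained at some $J\supset J_0$. For this $J$, by \eqref{eq.vJ},
\[
\psi(x,b)\ge2\bar v\,b\,\#J-\ip{v_J}{y}+\ip{v_J}{R\kappa}\ge\psi(y,b)+|\kappa|.
\]
This proves (G3). By Theorem \ref{tw.3}, equation \eqref{eq.1.2} has a solution.

{\bf Step 3.} Suppose that $L$ and $V$ are continuous, and let $\tau$ be a predictable time with values in $(0,T]$. Then
\[
Y_{\tau-}-R\Delta K_\tau=E(Y_\tau|\F_{\tau-})\ge L_\tau.
\]
On $J=\{j:\Delta K^j_\tau>0\}$ we have $Y^j_{\tau-}=L^j_\tau$, so $(R\Delta K_\tau)^j\le0$. By \eqref{eq.vJ}, $\Delta K_\tau=0$. Since $K$ is predictable, it is continuous. This completes the proof of (ii).

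The converse is the classical deterministic argument, see \cite{BE}. Assume (ii) and fix a nonempty set $J$. Take the trivial filtration, $L=V=0$ and $f=(-1,\dots,-1)$. Let $\xi^j=0$ for $j\in J$ and $\xi^j=1$ for $j\notin J$. There is a solution with $K$, and hence $Y$, continuous. For $t<T$ close to $T$ the vector $\kappa=K_T-K_t$ therefore vanishes off $J$. Since $Y_t\ge0$, we have $(R\kappa)^j\ge T-t>0$ for all $j\in J$. This proves (i).
\end{proof}

\begin{rem}\label{rem.5}
Theorem \ref{tw.5} applies, for example, to every matrix with nonnegative entries and positive diagonal, however large the off-diagonal entries are. The solution need not be unique. Let $d=2$, let $R$ have the columns $(1,2)$ and $(2,1)$, and take $\xi=0$, $L=V=0$, $f=(-1,-1)$. Then $Y_t=(0,T-t)$, $K_t=(t,0)$, $M=0$ is a solution, and exchanging the coordinates gives another one.
\end{rem}

\end{document}
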